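# FedBCGD Revisited: A Short Convergence Proof for Block Coordinate Gradient Descent in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

FedBCGD and its variance-reduced version FedBCGD+, due to Liu et al., lower the upload cost of federated learning by having each client send one of $N$ parameter blocks. We give a short, self-contained convergence proof for strongly convex, convex and non-convex objectives. Four lemmas, each valid for both algorithms, replace the eighteen of the original analysis. FedBCGD+ is treated as FedBCGD with no gradient noise and a heterogeneity that varies between rounds. That heterogeneity is bounded by comparing all control variates with the gradients at one common point. We recover the stated rates of FedBCGD+ for every momentum parameter and sharpen the non-convex one. The stated rates of FedBCGD understate a client-sampling term; we give a counterexample and prove corrected rates.

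## 1 Introduction

In federated learning (FL), $M$ clients train a common model through a server, and uploading is usually the expensive step. Liu et al. [1] split the model into $N$ blocks and have $K$ sampled clients upload each block. Their main guarantee [1, Theorem 2] concerns FedBCGD+, which combines this scheme with control variates and server momentum. Its rates, shown in Table 1, depend on neither gradient noise nor data heterogeneity.

**Table 1.** Order of the number of rounds needed by FedBCGD+ when the control variates start at the initial gradients. Here $\beta$ and $\mu$ are the smoothness and strong convexity constants, $F$ and $D$ are the initial gap and distance, and $\alpha=1/(1-\lambda)$ for momentum $\lambda$. The last column hides only absolute constants.

| Objective | Liu et al. [1] | This paper |
|---|---|---|
| Strongly convex | $(\frac MK+\frac\beta\mu)\log\frac1\epsilon$ | $(\frac MK+\frac\beta\mu+\alpha)\log(2+\frac F\epsilon)$ |
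| General convex | $\sqrt{M/K}\,\frac{\beta D^2}\epsilon$ | $(\sqrt{M/K}+\alpha)\frac{\beta D^2}\epsilon$ |
| Non-convex | $(M/K)^{2/3}\frac{\beta F}\epsilon$ | $(\sqrt{M/K}+\frac{M^{2/3}}K+\alpha)\frac{\beta F}\epsilon$ |

**Motivations and contributions.** The proof in [1] follows that of SCAFFOLD [2], and it derives variance and drift estimates anew for different algorithms and function classes. Its non-convex part also attaches to each client the past iterate at which its control variate was computed. For $N>1$ no such iterate need exist, because different blocks date from different rounds. Our argument avoids both the repetition and this obstacle.

- **One analysis for both algorithms.** Local steps, minibatches and block averaging are handled once, in Lemma 1. Two descent lemmas follow, and neither mentions control variates.
- **One comparison point.** A single identity describes the refreshing of control variates. We apply it at the minimizer in the convex case and at a moving average of the iterates in the non-convex case. We never track the age of a stored gradient.
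- **Scope.** For each fixed $\lambda$ we obtain the full Theorem 2 of [1]. Some dependence on $\lambda$ is unavoidable (Example 2). The companion Theorem 1 of [1] is false as printed (Example 1), and we prove a corrected version.

## 2 Related Work

- **Local Training.** The closest earlier proof is that of SCAFFOLD [2], which has no blocks and no momentum. We take from it the three-point inequality behind Lemma 1(c) and the convex potential for control variates, which goes back to work on SAGA [3, 4]. Treating plain and variance-reduced methods together through a varying noise level is the approach of [6, 7]. Cheng et al. [8] obtain the non-convex factor $1+M^{2/3}/K$ for a different algorithm, with one block and momentum inside the local steps. Tovmasyan et al. [10] give sharp rates for SCAFFOLD under Hessian similarity.

- **Variance Reduction and Momentum.** Separating the mean of a step from its noise to reach the exponent $2/3$ is an idea of Reddi et al. [5]. Our moving average obeys the recursion of the mean stored iterate in [5, 2, 1]; we have not seen it used as the comparison point. The short analysis of SAGA in [9] gives high-probability bounds with the product $M\beta/\mu$ in place of a sum. The auxiliary sequence $z^r$ below comes from [11, 12] and is also used in [1, 14]. Our convex potential is of a familiar type for momentum methods [13]. Exponential weights and restarts are standard.

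- **Block Coordinate Descent and Communication-efficient FL.** Workers send random blocks in [15, 16], and TAMUNA [17] combines permutation-based compression with local training. SCALLION [18] adds compression to SCAFFOLD, with a non-convex bound linear in the inverse participation rate. The analysis of COFIG [19], like ours, departs from comparing control variates directly with gradients at the current iterate.

## 3 Communication-Efficient Block Coordinate Gradient Descent FL

The problem is to minimize $f=\frac1M\sum_{i=1}^Mf_i$ over $\mathbb R^d$, with $M\ge2$. Write $x_{(1)},\dots,x_{(N)}$ for the blocks of $x$. As in the analysis of [1], the small shared block is omitted.

### 3.1 The FedBCGD Algorithm

In round $r$ the server samples $S=NK$ clients uniformly and splits them uniformly into groups $\mathcal K_1,\dots,\mathcal K_N$ of size $K$. Client $i$ sets $y_i^0=x^r$ and takes steps $y_i^{t+1}=y_i^t-\eta g_i^t$ for $0\le t<T$, where

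$$g_i^t=\nabla f_i(y_i^t;\zeta_i^t).\tag{1}$$

A client in $\mathcal K_j$ uploads block $j$ of $y_i^T$. For vectors $b=(b_1,\dots,b_M)$, define $\mathcal A(b)_{(j)}=\frac1K\sum_{i\in\mathcal K_j}b_{i,(j)}$. The assembled model is $x^r-sg^r$, where

$$s=\eta T,\qquad g^r=\mathcal A\Big(\big(\tfrac1T\textstyle\sum_tg_i^t\big)_i\Big).$$

Starting from $v^0=0$, with $\lambda\in[0,1)$, the server sets

$$v^{r+1}=\lambda v^r-sg^r,\qquad x^{r+1}=x^r+v^{r+1}-\theta sg^r.\tag{2}$$

The pseudocode of [1] has $\theta=1$ and its proofs have $\theta=0$. We cover both.

### 3.2 The FedBCGD+ Algorithm

Client $i$ holds a control variate $c_i^r$, and the server holds $c^r=\frac1M\sum_ic_i^r$. The direction (1) becomes

$$g_i^t=\nabla f_i(y_i^t;\zeta_i^t)-\nabla f_i(x^r;\zeta_i^t)+\nabla f_i(x^r)-c_i^r+c^r.\tag{3}$$

A client in $\mathcal K_j$ also refreshes block $j$ of its control variate and uploads the change:

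$$c^{r+1}_{i,(j)}=\begin{cases}\nabla_{(j)}f_i(x^r),&i\in\mathcal K_j,\\ c^r_{i,(j)},&\text{otherwise.}\end{cases}\tag{4}$$

This follows the analysis in [1, Appendix E], which uses direction (3), refresh probability $K/M$, and the relation $c^r=\frac1M\sum_ic_i^r$. The pseudocode of [1] prints the correction terms with the opposite sign. It also overwrites every block of $c_i$, which breaks that relation (Example 3).

## 4 Theoretical Guarantees

Assumptions 1–5 are listed in Appendix A, and Assumption 1 (convexity) is needed only in the convex cases. Put

$$\alpha=\frac1{1-\lambda},\quad p=\frac KM,\quad\omega=\frac{M-K}{K(M-1)}\le\frac1K,\quad F=f(x^0)-f^\star,\quad D=\|x^0-x^\star\|.$$

In the convex cases the *error* is $\mathbb Ef(\bar x)-f^\star$, where $\bar x$ is the weighted average of $x^0,\dots,x^{R-1}$ defined before (9). In the non-convex case it is

$$P=\frac1R\sum_{r<R}\mathbb E\|\nabla f(x^r)\|^2.$$

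The communication complexity $Com$ is $R$ times the mean upload of a participating client. All hidden constants are absolute unless stated otherwise, and $R$ is rounded up to a positive integer.

### 4.1 Theoretical Results of FedBCGD

**Theorem 1 (FedBCGD).** *Let Assumptions 2–4 hold, and put*

$$V=\omega G^2+\frac{\sigma^2}{KT},\quad W=G^2+\frac{\sigma^2}T,\quad\Lambda=\beta+\frac V\epsilon+\frac1\alpha\sqrt{\frac{\beta W}\epsilon}+\Big(\frac{\beta^2W}{\alpha\epsilon}\Big)^{1/3}.$$

*For some $\eta$ with $\alpha\eta T/4\le1/(16\beta)$, the error is at most $\epsilon$ with $Com=Rd/N$ and the following $R$.*

- ***Strongly convex:*** $R=O\big((\Lambda/\mu+\alpha)\log(2+F/\epsilon)\big)$. *With restarts and decreasing step sizes,* $R=O\big(\Lambda/\mu+(\beta/\mu+\alpha)\log(2+F/\epsilon)\big)$.
- ***General convex:*** $R=O\big((\Lambda D^2+\alpha F)/\epsilon\big)$.
- ***Non-convex:*** $R=O\Big(\dfrac{\beta FV}{\epsilon^2}+\dfrac{\beta F\sqrt W}{\alpha\epsilon^{3/2}}+\dfrac{\alpha\beta F}\epsilon\Big)$.

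The main text of [1] divides the sampling term $\omega G^2$ by $T$ or omits it, although its Appendix B has the correct term in the strongly convex case. We have also restored suppressed factors of $\beta$ and $F$.

For fixed $\lambda$, the last term of $\Lambda$ is dominated by the sum of the first and third. It corresponds to the $R^{-3}$ term in [1, Appendix B], which is printed with $\alpha^2$ where we obtain only $\alpha$.

### 4.2 Theoretical Results of FedBCGD+

For $w\in\mathbb R^d$ let $C_r(w)=\frac1M\sum_i\|c_i^r-\nabla f_i(w)\|^2$.

**Theorem 2 (FedBCGD+).** *Let Assumptions 2 and 5 hold, and let the $c_i^0$ be arbitrary. For some $\eta$ with $\alpha\eta T/4\le1/(16\beta)$, the error is at most $\epsilon$ with $Com=2Rd/N$ and the following $R$.*

- ***Strongly convex:*** $R=O\Big(\Big(\dfrac MK+\dfrac\beta\mu+\alpha\Big)\log\Big(2+\dfrac{F+C_0(x^\star)/\beta}\epsilon\Big)\Big)$.
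- ***General convex:*** $R=O\Big(\sqrt{\dfrac MK}\,\dfrac{\beta D^2+C_0(x^\star)/\beta}\epsilon+\dfrac{\alpha F}\epsilon\Big)$.
- ***Non-convex:*** $R=O\Big(\Big(\sqrt{\dfrac MK}+\dfrac{M^{2/3}}K+\alpha\Big)\dfrac{\beta F+C_0(x^0)}\epsilon\Big)$.

The non-convex proof of [1] takes $c_i^0=\nabla f_i(x^0)$, so that $C_0(x^0)=0$. Both $\sqrt{M/K}$ and $M^{2/3}/K$ are at most $(M/K)^{2/3}$. For each fixed $\lambda$ we therefore recover the two complexities of [1, Theorem 2]:

$$Com=O\Big(\Big(\frac MS+\frac\beta{\mu N}\Big)d\log\frac1\epsilon\Big),\qquad Com=O\Big(\frac{\beta F}\epsilon\Big(\frac MS\Big)^{2/3}N^{-1/3}d\Big).$$

Their constants do not depend on $\lambda$ as long as $\alpha\le M/K+\beta/\mu$ and $\alpha\le(M/K)^{2/3}$, respectively.

## 5 Examples

These examples explain where our statements differ from those of [1]. They use exact gradients and play no part in the proofs.

**Example 1 (the sampling term is necessary).** Let $M$ be even and $K<M$. Take $f_i(x)=\frac12\|x\|^2-b_ix_1$, with half of the $b_i$ equal to $1$ and half equal to $-1$. Then $\mu=\beta=G=1$ and $\sigma=0$. Run FedBCGD from $(\sqrt\omega,0,\dots,0)$.

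Let $\hat b^r$ be the mean of $b_i$ over the group that uploads coordinate 1. These means are independent and centered, with variance $\omega$, and $sg_1^r=\chi(x_1^r-\hat b^r)$ for $\chi=1-(1-\eta)^T$. So $\bar x_1$ is a combination of $\sqrt\omega,\hat b^0,\dots,\hat b^{R-1}$ with deterministic coefficients summing to one. Cauchy–Schwarz gives $\mathbb Ef(\bar x)\ge\omega/(2R+2)$ for all $\eta,T,\lambda$. Theorem 1 of [1] would give $R=O(\epsilon^{-1/2})$ once $T\ge1/\epsilon$.

For the gradient criterion take $\lambda=\theta=0$. The sequence $e_r=\mathbb E\|x^r\|^2$ satisfies $e_{r+1}=(1-\chi)^2e_r+\chi^2\omega$, so it is monotone. If $P\le\omega/2$, then $e_R\le\omega/2$, and summing the recursion gives $2\chi RP\ge\omega/2+R\chi^2\omega$. Hence $P\ge\omega/\sqrt{2R}$, whereas the same theorem would give $R=O(\epsilon^{-3/2})$.

**Example 2 (no bound is uniform in $\lambda$).** Take $f_i(x)=\frac12(x_1^2+2x_2^2)$, $x^0=(1,1)$ and $c_i^0=\nabla f(x^0)$. The step-size condition of [1] forces $s\le1/(2\alpha\beta)$. Fix $R$ and let $\lambda\to1$. By induction, $x^r\to x^0$ and $g^r\to\nabla f(x^0)$ for $r\le R$. Thus the iterates, and the points $z^r$ of Appendix A, approach the line $x^0+\mathbb R\nabla f(x^0)$, which misses the minimizer.

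**Example 3 (only the uploaded block may be refreshed).** Take $f_i=\frac12\|x\|^2$, $N=2$, $S=M$, $T=1$, $\lambda=0$ and $c_i^0=x^0\ne0$. Suppose clients overwrite all of $c_i$ but upload the change in one block only. For $r\ge1$ we then have $c_i^r=x^{r-1}$ and $c^r=\frac12(x^0+x^{r-1})$. Since $g^r=x^r-x^{r-1}+c^r$, the only possible limit of the iterates is $-x^0$.

## 6 Conclusion

One estimate for a single round, one bound on moving averages and two descent inequalities give the rates of FedBCGD. Adding one identity for the control variates gives those of FedBCGD+. We do not know whether the term $\sqrt{M/K}$ in the non-convex rate is necessary.

## Appendix A: Basic Assumptions and Notations

### A.1 Basic Assumptions

Throughout, $f^\star=\inf f$ is finite. Minibatches are independent of one another and of the groups, and $\mathbb E\nabla f_i(x;\zeta)=\nabla f_i(x)$. The numbering follows [1].

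**Assumption 1.** Each $f_i$ is $\mu$-strongly convex with $\mu\ge0$, and $f$ has a minimizer $x^\star$.

**Assumption 2.** Each $\nabla f_i$ is $\beta$-Lipschitz.

**Assumption 3.** $\mathbb E\|\nabla f_i(x;\zeta)-\nabla f_i(x)\|^2\le\sigma^2$ for all $i$ and $x$.

**Assumption 4.** $\frac1M\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le G^2$ for all $x$.

**Assumption 5.** Each $\nabla f_i(\cdot\,;\zeta)$ is $\beta$-Lipschitz.

We use two textbook facts. First, the mean of a uniform $K$-subset of $M$ vectors is unbiased, and its variance is $\omega$ times the variance of the vectors. Second, a convex $\beta$-smooth function $\phi$ satisfies [20, Theorem 2.1.5]

$$\|\nabla\phi(x)-\nabla\phi(y)\|^2\le2\beta\big(\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle\big).$$

Under Assumptions 1 and 2, averaging this over the clients gives

$$\|\nabla f(x)\|^2\le\frac1M\sum_i\|\nabla f_i(x)-\nabla f_i(x^\star)\|^2\le2\beta(f(x)-f^\star).\tag{5}$$

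### A.2 Notation

We write $\mathbb E_r$ for expectation given the history before round $r$. Put $m^r=\mathbb E_rg^r$, $\Delta_r=f(x^r)-f^\star$ and $[X]=\frac1R\sum_{r<R}\mathbb EX_r$. Within a round we drop the index $r$ and mark the next round by $+$.

Define

$$h=(\alpha+\theta)s,\qquad u^r=\alpha\lambda v^r,\qquad z^r=x^r+u^r.$$

Then $u^0=0$ and $s\le h/\alpha$. Since $1+\alpha\lambda=\alpha$, the update (2) reads

$$z^+=z-hg,\qquad u^+=\lambda u-h_1g,\qquad x^+=x+(u-h_2g)/\alpha,\tag{6}$$

where $h_1=\lambda\alpha s\le h$ and $h_2=(1+\theta)\alpha s\le2h$.

We always take $\beta h\le\gamma$, where $\gamma\le1/16$ is a sufficiently small absolute constant. This implies the step-size condition of both theorems. In the estimates below, $\lesssim$ and $O(\cdot)$ hide absolute constants independent of $\gamma$; only the final round counts absorb $\gamma$. All second moments are finite by induction, so a term $O(\gamma)X$ in an upper bound for $X$ can be moved to the left.

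## Appendix B: Main Lemmas

For the analysis, let all $M$ clients run their local steps in every round. For both algorithms, write $g_i^t=a_i+\xi_i^t+\rho_i^t$ as follows.

| | FedBCGD | FedBCGD+ |
|---|---|---|
| $a_i$ | $\nabla f_i(x)$ | $\nabla f_i(x)-c_i+c$ |
| $\xi_i^t$ | $\nabla f_i(y_i^t;\zeta_i^t)-\nabla f_i(y_i^t)$ | $0$ |
| $\rho_i^t$ | $\nabla f_i(y_i^t)-\nabla f_i(x)$ | $\nabla f_i(y_i^t;\zeta_i^t)-\nabla f_i(x;\zeta_i^t)$ |

The $a_i$ are known at the start of the round and average to $\nabla f(x)$. The $\xi_i^t$ are martingale differences in $t$ with variance at most $\sigma^2$, where **we set $\sigma=0$ for FedBCGD+**. Also $\|\rho_i^t\|\le\beta\|y_i^t-x\|$. Define

$$H_r=\frac1M\sum_i\|a_i-\nabla f(x^r)\|^2,\qquad V_r=\omega H_r+\frac{\sigma^2}{KT},\qquad W_r=H_r+\frac{\sigma^2}T,$$

$$B_r=4\beta^2s^2\big(\|\nabla f(x^r)\|^2+W_r\big).$$

**Lemma 1 (One round).**

(a) $\|m^r-\nabla f(x^r)\|^2\le B_r$.

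(b) $\mathbb E_r\|g^r-\nabla f(x^r)\|^2\le2V_r+2B_r$.

(c) *Under Assumption 1,* $\langle m^r,x^r-x^\star\rangle\ge\Delta_r+\frac\mu4\|x^r-x^\star\|^2-B_r/\beta$.

*Proof.* Let $\delta^2=\max_{t<T}\frac1M\sum_i\mathbb E_r\|y_i^t-x\|^2$. We have

$$y_i^t-x=-\eta\Big(ta_i+\sum_{t'<t}\xi_i^{t'}\Big)-\eta\sum_{t'<t}\rho_i^{t'}.$$

Orthogonality of martingale differences and the triangle inequality in $L^2$ give $\delta\le s(\|\nabla f(x)\|^2+W_r)^{1/2}+s\beta\delta$. Since $s\beta\le\frac12$, we get $\beta^2\delta^2\le B_r$.

Let bars denote averages over $t$, so that $g=\mathcal A(a)+\mathcal A(\bar\xi)+\mathcal A(\bar\rho)$. Each $\mathcal K_j$ is a uniform $K$-subset, and squared norms add over blocks. Therefore

$$\mathbb E_r\|\mathcal A(a)-\nabla f(x)\|^2=\omega H_r,\qquad\mathbb E_r\|\mathcal A(\bar\xi)\|^2=\frac1{KM}\sum_i\mathbb E_r\|\bar\xi_i\|^2\le\frac{\sigma^2}{KT},$$

$$\mathbb E_r\|\mathcal A(\bar\rho)\|^2\le\frac1M\sum_i\mathbb E_r\|\bar\rho_i\|^2\le\beta^2\delta^2.$$

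The second formula holds because the $\bar\xi_i$ are independent and centered given the groups. The third is Jensen's inequality. The vectors $\mathcal A(a)-\nabla f(x)$ and $\mathcal A(\bar\xi)$ are centered and uncorrelated, so (a) and (b) follow.

For (c), note that $m=\frac1{MT}\sum_{i,t}\mathbb E_r\nabla f_i(y_i^t)$ for both algorithms. Smoothness between $y$ and $x$, and strong convexity between $y$ and $x^\star$, give

$$\langle\nabla f_i(y),x-x^\star\rangle\ge f_i(x)-f_i(x^\star)+\tfrac\mu2\|y-x^\star\|^2-\tfrac\beta2\|y-x\|^2.$$

Use $\|y-x^\star\|^2\ge\frac12\|x-x^\star\|^2-\|y-x\|^2$ and $\mu\le\beta$. Then set $y=y_i^t$, average, and use $\beta\delta^2\le B_r/\beta$. ∎

**Lemma 2 (Moving averages).** *Let $0<q\le1$ and $0\le h'\le h$. If $\ell^0=0$ and $\ell^{r+1}=(1-q)\ell^r-h'g^r$, then*

$$[\|\ell\|^2]\lesssim h^2\Big(\frac{P+[B]}{q^2}+\frac{[V]}q\Big).$$

*Proof.* Separate mean and variance, and use convexity of $\|\cdot\|^2$:

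$$\begin{aligned}\mathbb E_r\|\ell^+\|^2&=\|(1-q)\ell-h'm\|^2+h'^2\,\mathbb E_r\|g-m\|^2\\&\le(1-q)\|\ell\|^2+\frac{h^2}q\|m\|^2+h^2\,\mathbb E_r\|g-\nabla f(x)\|^2.\end{aligned}$$

Apply Lemma 1(a,b), take expectations, sum over $r$, and divide by $qR$. ∎

**Lemma 3 (Convex descent).** *Let Assumption 1 hold and let $0\le\nu\le\frac18\min\{\mu h,1/\alpha\}$. With $k=2h+2\lambda h_1\le4h$, put*

$$\Phi_r=\|z^r-x^\star\|^2+\|u^r\|^2+\alpha k\Delta_r,\qquad\psi=\frac{\beta h^2}{\alpha^2}+\frac{\beta^2h^3}\alpha\le h.$$

*Then*

$$\mathbb E_r\Phi_{r+1}\le(1-\nu)\Phi_r-h\Delta_r+O(h)\,(hV_r+\psi W_r).\tag{7}$$

*Proof.* By (6) and smoothness,

$$\begin{aligned}\|z^+-x^\star\|^2&=\|z-x^\star\|^2-2h\langle g,x-x^\star\rangle-2h\langle g,u\rangle+h^2\|g\|^2,\\ \|u^+\|^2&=\lambda^2\|u\|^2-2\lambda h_1\langle g,u\rangle+h_1^2\|g\|^2,\\ \alpha k\Delta^+&\le\alpha k\Delta+k\langle\nabla f(x),u-h_2g\rangle+\tfrac{k\beta}\alpha\big(\|u\|^2+h_2^2\|g\|^2\big).\end{aligned}$$

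Add these, using $\lambda^2\le1-1/\alpha$ and $k\beta\le\frac14$:

$$\Phi^+\le\Phi-2h\langle g,x-x^\star\rangle-\tfrac3{4\alpha}\|u\|^2+k\langle\nabla f(x)-g,u\rangle+O(h^2)\big(\|\nabla f(x)\|^2+\|g\|^2\big).$$

Take $\mathbb E_r$ and apply Lemma 1. Part (a) gives $k\langle\nabla f(x)-m,u\rangle\le\frac1{4\alpha}\|u\|^2+\alpha k^2B_r$, so

$$\begin{aligned}\mathbb E_r\Phi^+\le{}&\Phi-2h\Delta-\tfrac{\mu h}2\|x-x^\star\|^2-\tfrac1{2\alpha}\|u\|^2\\&+O\big(h^2\|\nabla f(x)\|^2+h^2V_r+(h/\beta+\alpha h^2)B_r\big).\end{aligned}$$

Since $s\le h/\alpha$, we have $(h/\beta+\alpha h^2)B_r\le4h\psi(\|\nabla f(x)\|^2+W_r)$. By (5), the gradient terms total $O(\gamma)h\Delta\le\frac h2\Delta$. Finally, $\Phi\le2\|x-x^\star\|^2+3\|u\|^2+4\alpha h\Delta$, and hence

$$\nu\Phi\le\tfrac{\mu h}4\|x-x^\star\|^2+\tfrac3{8\alpha}\|u\|^2+\tfrac h2\Delta.$$

This proves (7). ∎

**Lemma 4 (Non-convex descent).** *If $\alpha\beta h\le\gamma$, then*

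$$P\lesssim\frac F{hR}+\beta h[V]+\beta^2s^2[W].\tag{8}$$

*Proof.* The identity $2\langle b+e,b+e'\rangle=\|b\|^2+\|b+e+e'\|^2-\|e\|^2-\|e'\|^2$, with $b=\nabla f(x)$, and Lemma 1(a) give

$$2\langle\nabla f(z),m\rangle\ge\|\nabla f(x)\|^2-\beta^2\|u\|^2-B_r.$$

Insert this in $\mathbb E_rf(z^+)\le f(z)-h\langle\nabla f(z),m\rangle+\frac{\beta h^2}2\mathbb E_r\|g\|^2$ and sum over $r$:

$$P\le\frac{2F}{hR}+\beta^2[\|u\|^2]+[B]+\beta h[\|g\|^2].$$

Lemma 2 with $q=1/\alpha$ and Lemma 1(b) show that

$$\beta^2[\|u\|^2]+\beta h[\|g\|^2]\lesssim\gamma(P+[B])+\beta h[V].$$

Substitute $[B]=4\beta^2s^2(P+[W])$ and move $O(\gamma)P$ to the left. ∎

## Appendix C: Proof of Theorem 1

For FedBCGD we have $H_r\le G^2$, so $V_r\le V$ and $W_r\le W$.

### C.1 The strongly convex and general convex cases

Suppose that nonnegative variables $\Psi_r$ and a constant $\mathcal E$ satisfy

$$\mathbb E_r\Psi_{r+1}\le(1-\nu)\Psi_r-\tfrac h2\Delta_r+h\mathcal E.$$

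Let $\bar x$ be the average of $x^0,\dots,x^{R-1}$ with weights $(1-\nu)^{-r-1}$, and let $Z$ be the sum of these weights. Multiplying by the weights, telescoping and using convexity gives

$$\mathbb Ef(\bar x)-f^\star\le\frac{2\Psi_0}{hZ}+2\mathcal E.\tag{9}$$

Here $Z=R$ if $\nu=0$, and $Z\ge(e^{\nu R}-1)/\nu$ otherwise.

Take $h=\gamma/\Lambda$, $\nu=\frac18\min\{\mu h,1/\alpha\}$ and $\Psi=\Phi$. By (7), we may take $\mathcal E\lesssim hV+\psi W\le3\gamma\epsilon$, so $\mathcal E\le\epsilon/4$. Also $\Phi_0\le D^2+4\alpha hF$. For $\mu=0$, (9) is now the claim.

For $\mu>0$, the inequality $\mu D^2\le2F$ gives $\nu\Phi_0/h\le F$. Hence

$$\mathbb Ef(\bar x)-f^\star\le\frac{2F}{e^{\nu R}-1}+\frac\epsilon2,$$

which is the first strongly convex claim.

This bound is affine in $F$. So $O(\Lambda/\mu+\alpha)$ rounds reduce an expected gap of $2\epsilon$ to $\epsilon$. Run such stages with targets $2^{n-1}\epsilon,\dots,2\epsilon,\epsilon$, where $n=\lceil\log_2(2+F/\epsilon)\rceil$, starting each from the previous output with $v=0$. The target-dependent terms of $\Lambda$ sum geometrically, which gives the bound with restarts.

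### C.2 The non-convex case

Take $\beta h=\gamma\big(\alpha+V/\epsilon+\alpha^{-1}\sqrt{W/\epsilon}\big)^{-1}$. The last two terms of (8) are $O(\gamma\epsilon)$, so $R=O(F/(h\epsilon))$ suffices. ∎

## Appendix D: Proof of Theorem 2

For FedBCGD+ we have $V_r=\omega H_r$ and $W_r=H_r$, so only $H_r$ remains to be bounded. Let $w$ be any point known at the start of round $r$. By (4), each block of each $c_i$ is refreshed with probability $p$. Therefore

$$\mathbb E_rC_{r+1}(w)=(1-p)C_r(w)+\frac pM\sum_i\|\nabla f_i(x^r)-\nabla f_i(w)\|^2.\tag{10}$$

Moreover, $H_r$ is the variance of the vectors $\nabla f_i(x^r)-c_i^r$, so

$$H_r\le C_r(x^r)\le2C_r(w)+\frac2M\sum_i\|\nabla f_i(x^r)-\nabla f_i(w)\|^2.\tag{11}$$

### D.1 The strongly convex and general convex cases

Take $w=x^\star$ and write $C_r=C_r(x^\star)$. By (5), (10) and (11),

$$\mathbb E_rC_{r+1}\le(1-p)C_r+2p\beta\Delta_r,\qquad H_r\le2C_r+4\beta\Delta_r.$$

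The last term of (7) is at most $A_0h^2H_r$ for an absolute constant $A_0$. Put $\Psi_r=\Phi_r+4A_0h^2C_r/p$ and $\nu=\frac18\min\{\mu h,1/\alpha,p\}$. Then

$$\begin{aligned}\mathbb E_r\Psi_{r+1}&\le(1-\nu)\Phi_r+\Big(1-\frac p2\Big)\frac{4A_0h^2}pC_r-(1-12A_0\beta h)h\Delta_r\\&\le(1-\nu)\Psi_r-\frac h2\Delta_r.\end{aligned}$$

So (9) holds with $\mathcal E=0$. For $\mu>0$, take $h=\gamma/\beta$ and use $\nu\Phi_0/h\le F$ and $\nu\le p$ to get

$$\mathbb Ef(\bar x)-f^\star\lesssim\frac{F+C_0/\beta}{e^{\nu R}-1}.$$

For $\mu=0$ we get

$$\mathbb Ef(\bar x)-f^\star\lesssim\frac1R\Big(\frac{D^2}h+\alpha F+\frac{hC_0}p\Big),$$

and we take $h=\gamma\sqrt p/\beta$. Both convex claims follow.

### D.2 The non-convex case

Put $q=\min\{p,1/\alpha\}$ and choose $\tau=\beta h=\gamma\big(\alpha+\sqrt{M/K}+M^{2/3}/K\big)^{-1}$. Since $\omega\le1/K$,

$$\alpha\tau\le\gamma,\qquad\tau^2\le\gamma^2q,\qquad\omega\tau^3\le\gamma^3q^2.\tag{12}$$

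The comparison point is the moving average

$$w^0=x^0,\qquad w^{r+1}=(1-p)w^r+pz^r.$$

Note that $w^{r+1}$ is known at the start of round $r$. With $\ell^r=z^r-w^r$, we have $\ell^0=0$ and

$$\ell^+=(1-p)\ell-hg,\qquad w^+-w=p\ell,\qquad x-w^+=(1-p)\ell-u.$$

Let $Q_r=C_r(w^r)$. Smoothness and Young's inequality give $C_r(w^{r+1})\le(1+\frac p2)Q_r+3p\beta^2\|\ell^r\|^2$. So (10) at $w=w^{r+1}$ yields

$$\mathbb E_rQ_{r+1}\le\Big(1-\frac p2\Big)Q_r+5p\beta^2\big(\|\ell^r\|^2+\|u^r\|^2\big).$$

Sum over $r$, and apply (11) at $w=w^r$, where $x^r-w^r=\ell^r-u^r$. Then apply Lemma 2 to both $\ell$ and $u$:

$$[H]\lesssim\frac{Q_0}{pR}+\beta^2\big[\|\ell\|^2+\|u\|^2\big]\lesssim\frac{Q_0}{pR}+\frac{\tau^2}{q^2}(P+[B])+\frac{\tau^2}q[H].$$

We have $[B]\le4\tau^2(P+[H])$. By (12), the total coefficient of $[H]$ on the right is then $O(\gamma^2)$, so

$$[H]\lesssim\frac{Q_0}{pR}+\frac{\tau^2}{q^2}P.$$

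Finally, (12) gives $(\omega\tau+\tau^2)/p\le2/\tau$ and $(\omega\tau+\tau^2)\tau^2/q^2\le2\gamma^3$. By Lemma 4,

$$P\lesssim\frac{\beta F}{\tau R}+(\omega\tau+\tau^2)[H]\lesssim\frac{\beta F+Q_0}{\tau R}+\gamma^3P.$$

Hence $P\lesssim(\beta F+C_0(x^0))/(\tau R)$, as claimed. ∎

**Remark (the output).** The appendix of [1] states most of its bounds for averages of $z^r$ instead of $x^r$. Our bounds transfer to that output.

In the non-convex case, $[\|\nabla f(z)\|^2]\le2P+2\beta^2[\|u\|^2]$, and the proof of Lemma 4 bounds both terms by a constant times the right side of (8).

In the convex cases, the proof of Lemma 3 leaves a term $-\|u^r\|^2/(8\alpha)$ unused. Keep it while telescoping, and use $f(z^r)-f^\star\le2\Delta_r+\beta\|u^r\|^2$. This gives (9) for the average of the $z^r$ up to a factor $O(1+\alpha\beta h)$, which is a constant for fixed $\lambda$.
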